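\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\bc}{\bm c}
\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}
\newcommand{\bff}{\bm f}
\newcommand{\bs}{\bm\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hJ}{\widehat J}
\newcommand{\tU}{\widetilde U}
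\newcommand{\tV}{\widetilde V}
\newcommand{\tB}{\widetilde B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Cayley-free Multi-Step Algorithm of Arbitrary Order for Inverse Singular Value Problems under a Local Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the inverse singular value problem for an affine family of matrices. Fan, Shen, Luo and Lou proved that a Cayley-free two-step algorithm converges locally with cubic root-convergence rate if the prescribed singular values are distinct and positive and the Jacobian matrix at a solution is nonsingular. For every integer $p\ge2$, we propose an algorithm that forms one Jacobian matrix per outer iteration and, after initialization, needs no Cayley transform, linear solve or singular value decomposition. Assuming only a local error bound, and with an explicit choice of the initial approximate inverse, we prove local convergence with root-convergence rate at least $p$. Two steps suffice for $p=4$. The singular values may be multiple or zero, and the solutions need not be isolated. The convergence radius depends on the data only through the parameters of the error bound, the norm of the family and the smallest gap in the prescribed spectrum; its linear dependence on the gap is optimal. We also show that, for every affine family, the error bound holds at all solutions for generic attainable spectra.
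\end{abstract}

\section{Introduction}
An inverse singular value problem asks for a matrix with a given structure and given singular values. Such problems occur, for instance, in the construction of Toeplitz-related matrices and in circuit simulation; references on applications are collected in \cite{FSLL}. Let $m\ge n$ and $\ell$ be positive integers, let $A_0,\dots,A_\ell\in\R^{m\times n}$, and put
\[
A(\bc):=A_0+\cL(\bc),\qquad \cL(\bc):=\sum_{j=1}^{\ell}c_jA_j,\qquad \bc\in\R^\ell .
\]
Let $\bs(\bc)\in\R^n$ list the singular values of $A(\bc)$ in nonincreasing order. For $\ell=n$, the following problem is due to Chu \cite{Chu}.

\begin{problem}[\textbf{ISVP}]
Given $\bs^*=(\sigma_1^*,\dots,\sigma_n^*)^T$ with $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find $\bc\in\R^\ell$ such that
\begin{equation}\label{isvp}
\bff(\bc):=\bs(\bc)-\bs^*=0 .
\end{equation}
\end{problem}

We denote the solution set by $S$. The classical setting is
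\begin{equation}\label{classical}
\ell=n,\qquad \sigma_1^*>\dots>\sigma_n^*>0 .
\end{equation}
Then $\bff$ is smooth near a solution, and its Jacobian matrix is
\begin{equation}\label{jac}
\big[\bm u_i^TA_j\bm v_i\big]_{i,j=1}^n,
\end{equation}
where $\bm u_i$ and $\bm v_i$ are left and right singular vectors. Newton's method thus requires a singular value decomposition (SVD) at every step. Chu \cite{Chu} avoided it by updating approximate singular vectors with Cayley transforms, and Vong, Bai and Jin \cite{VBJ} also avoided the Jacobian equations by an Ulm-like update of the inverse. Multiple singular values were treated in \cite{SLJY}. Recently, Yu, Wang, Shen and Li \cite{YWSL} gave a globalized method that allows multiple and zero singular values. It converges with order up to two if \eqref{jac} is nonsingular at an accumulation point that solves the problem.

Faster convergence has been obtained with two-step methods. Ma \cite{Ma22} proved a cubic root-convergence rate for an Ulm--Chebyshev-like method, and Ma, Zhu and Dang \cite{MZD} extended this to multiple positive singular values. Building on the matrix-product corrections of Aishima \cite{Ai} and of Ogita and Aishima \cite{OA}, Ma \cite{Ma26} and Fan, Shen, Luo and Lou \cite{FSLL} obtained cubically convergent methods without Cayley transforms. The main theorem of \cite{FSLL} assumes \eqref{classical} and the nonsingularity of \eqref{jac} at a solution $\bc^*$. It states that $\|\bc^k-\bc^*\|\le Lr(1/2)^{3^k}$ if $\|\bc^0-\bc^*\|<r$ and the initial approximate inverse is accurate enough. To our knowledge, no rate above three has been proved for this class of ISVP algorithms, and their analyses all assume nonsingular Jacobian matrices.

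In this paper we assume instead a \emph{local error bound} at a solution $\bc^*$: there are $\kappa>0$ and $r_0\in(0,\infty]$ such that
\begin{equation}\label{EB}
\dist(\bc,S)\le\kappa\|\bff(\bc)\|\qquad\text{whenever }\|\bc-\bc^*\|<r_0 .
\end{equation}
Under \eqref{EB}, Theorem \ref{main} improves the theorem of \cite{FSLL} in three respects.
\begin{itemize}
\item \emph{Rate.} Any prescribed integer rate $p\ge2$ is attained locally, with one Jacobian matrix and $p-1$ evaluations of $A(\cdot)$ per outer iteration. Two steps give rate four, and $s$ steps give rate $2^s$.
\item \emph{Assumptions.} The multiplicities, the number of zero singular values and $\ell$ are arbitrary. Condition \eqref{EB} follows from the nonsingularity of \eqref{jac} for a single SVD of $A(\bc^*)$, and it allows nonisolated solutions. For every family $\{A_j\}$, it holds at all solutions for generic attainable $\bs^*$ (Theorem \ref{generic}).
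\item \emph{Radius.} Let $a$ bound the norm of $\cL$, and let $\gamma$ be the smallest gap between different elements of $\{\sigma_1^*,\dots,\sigma_n^*,0\}$. The radius is $\tau\min\{r_0,\gamma/a\}$, where $\tau$ depends only on $p$ and a bound for $a\kappa$. The order in $\gamma$ is optimal (Example \ref{exradius}). The radius constructed in \cite{FSLL} is smaller than $(\gamma/(m\sigma_1^*))^7$.
\end{itemize}

Several ingredients are known. The vector correction extends that of \cite{Ai,OA,FSLL}, and the use of off-diagonal equations at multiple values goes back to Friedland, Nocedal and Overton \cite{FNO}. Raising the order by reusing a Jacobian matrix is Shamanskii's idea. Error bounds replace nonsingularity in the theory of Levenberg--Marquardt methods \cite{YF}, including multi-step methods of high order for smooth equations \cite{Fan}. Zheng and Chen \cite{ZC} obtain quadratic convergence for manifold--affine intersection problems under the related condition of intrinsic transversality. Those methods solve regularized linear systems at every iteration. We update a generalized inverse by matrix products instead, using a hyperpower step followed by a stabilizing step of the kind studied in \cite{PS}; see also \cite{NC} for Newton-like methods with outer inverses. The main task is to show that this update keeps its full order and stays bounded, although the rank of the Jacobian matrix may change off the solution set and $\bff$ need not be differentiable.

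Section \ref{sec2} describes the algorithm, and Section \ref{sec3} proves its convergence. Section \ref{sec4} discusses assumption \eqref{EB} and gives two examples. All results are local and refer to exact arithmetic; no numerical experiments are reported.

\section{The Proposed Algorithm}\label{sec2}
We first fix the notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map, and spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. We write $J^\dagger$ for the Moore--Penrose inverse and $\ball(\bc,r)$ for an open ball. Put $\Sigma:=\diag(\sigma_1^*,\dots,\sigma_n^*)\in\R^{m\times n}$. Fix $a>0$ such that $\|\cL(\bd)\|_F\le a\|\bd\|$ for all $\bd$. Let $\gamma$ be the smallest distance between two different elements of $\{\sigma_1^*,\dots,\sigma_n^*,0\}$, with $\gamma:=1$ if $\bs^*=0$.

In entrywise formulas we set $\sigma_i^*:=0$ for $n<i\le m$ and extend all matrices by zeros to size $m\times m$. The pairs $(i,j)$ with $1\le i,j\le m$ are divided into
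\[
\cI_1:=\{\sigma_i^*\ne\sigma_j^*\},\qquad \cI_2:=\{\sigma_i^*=\sigma_j^*>0\},\qquad \cI_3:=\{\sigma_i^*=\sigma_j^*=0\}.
\]
For $Z\in\R^{m\times n}$, define $\Pi Z\in\R^{m\times n}$, $X=X(Z)\in\R^{m\times m}$ and $Y=Y(Z)\in\R^{n\times n}$ by
\[
\begin{array}{llll}
[\Pi Z]_{ij}=0, & X_{ij}=\dfrac{\sigma_j^*Z_{ij}+\sigma_i^*Z_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2}, & Y_{ij}=\dfrac{\sigma_i^*Z_{ij}+\sigma_j^*Z_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2} & \text{on }\cI_1,\\[4mm]
[\Pi Z]_{ij}=\dfrac{Z_{ij}+Z_{ji}}2, & X_{ij}=\dfrac{Z_{ij}-Z_{ji}}{4\sigma_i^*}, & Y_{ij}=-X_{ij} & \text{on }\cI_2,\\[4mm]
[\Pi Z]_{ij}=Z_{ij}, & X_{ij}=0, & Y_{ij}=0 & \text{on }\cI_3.
\end{array}
\]
The map $\Pi$ is an orthogonal projector, whose range we denote by $\cN$. The matrices $X$ and $Y$ are skew-symmetric, and their $(i,j)$ entries are at most $\max\{|Z_{ij}|,|Z_{ji}|\}/\gamma$ in modulus. Since $[X\Sigma-\Sigma Y]_{ij}=\sigma_j^*X_{ij}-\sigma_i^*Y_{ij}$, we have
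\begin{equation}\label{split}
Z=\Pi Z+X(Z)\Sigma-\Sigma Y(Z),\qquad \max\{\|X(Z)\|_F,\|Y(Z)\|_F\}\le 2\|Z\|_F/\gamma,
\end{equation}
and
\begin{equation}\label{tangent}
\Pi(X'\Sigma-\Sigma Y')=0\qquad\text{for all skew-symmetric }X',\ Y'.
\end{equation}

The algorithm works with triples $z=(\bc,U,V)\in\R^\ell\times\R^{m\times m}\times\R^{n\times n}$, in which $U$ and $V$ need not be orthogonal. With $W:=U^TA(\bc)V$, the residuals of $z$ are
\begin{gather*}
P:=\tfrac12(U^TU-I),\qquad Q:=\tfrac12(V^TV-I),\qquad R_1:=W-U^TU\Sigma,\qquad R_2:=W-\Sigma V^TV,\\
R:=\tfrac12(R_1+R_2),\qquad \eps(z):=\|P\|_F+\|Q\|_F+(\|R_1\|_F+\|R_2\|_F)/\gamma .
\end{gather*}
Thus $\eps(z)=0$ exactly when $U$ and $V$ are orthogonal and $U^TA(\bc)V=\Sigma$. Consider the correction
\begin{equation}\label{update}
U^+:=U\big(I-P+X(R)\big),\qquad V^+:=V\big(I-Q+Y(R)\big).
\end{equation}
To first order, it removes $P$ and $Q$ and, by \eqref{split}, replaces $R$ with $\Pi R$. This remaining part has to be removed by changing $\bc$. We therefore define $g(z)\in\cN$ and the linear map $J(z):\R^\ell\to\cN$ by
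\[
g(z):=\Pi R,\qquad J(z)\bd:=\Pi\big(U^T\cL(\bd)V\big).
\]
The map $J(z)$ does not depend on $\bc$, and
\begin{equation}\label{affine}
g(\bc-\bd,U,V)=g(z)-J(z)\bd .
\end{equation}
We call $J(z)$, written in an orthonormal basis of $\cN$, the Jacobian matrix. It may be rectangular and rank deficient. The quality of a linear map $B:\cN\to\R^\ell$ as a generalized inverse of $J$ is measured by
\[
\delta(J,B):=a^{-1}\|J-JBJ\|+a\|B-BJB\| .
\]

Finally, choose a number of steps $s\ge1$ and integers $q_1,\dots,q_s$ such that
\begin{equation}\label{qs}
p_0:=1,\qquad 1\le q_j\le p_{j-1},\qquad p_j:=p_{j-1}+q_j\quad(1\le j\le s),\qquad p:=p_s .
\end{equation}
Taking all $q_j=1$ gives $p=s+1$, and taking $q_j=2^{j-1}$ gives $p=2^s$.

\begin{algorithm}[The Cayley-free multi-step algorithm]\label{alg}\
\begin{enumerate}
\item Given $\bc^0\in\R^\ell$, compute orthogonal $U_0$, $V_0$ with $U_0^TA(\bc^0)V_0=\diag(\bs(\bc^0))$. Put $z^0:=(\bc^0,U_0,V_0)$ and $J_0:=J(z^0)$. Choose a linear map $B_0:\cN\to\R^\ell$.
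\item For $k=0,1,\dots$, set $(\bc,U,V):=z^k$ and do the following.
\begin{enumerate}
\item For $j=1,\dots,s$: first repeat $q_j$ times the assignment
\[
\bc\leftarrow\bc-B_k\,g(\bc,U,V);
\]
then replace $(U,V)$ with $(U^+,V^+)$, computed by \eqref{update} at the current triple.
\item Put $z^{k+1}=(\bc^{k+1},U_{k+1},V_{k+1}):=(\bc,U,V)$ and form $J_{k+1}:=J(z^{k+1})$.
\item With $H:=I-B_kJ_{k+1}$, compute
\begin{equation}\label{Bupdate}
B_{k+1}:=(I-H^p)(I+H+\dots+H^{p-1})B_k .
\end{equation}
\end{enumerate}
\end{enumerate}
\end{algorithm}

We write $\eps_k:=\eps(z^k)$ and $\theta_k:=\eps_k+\delta(J_k,B_k)$. Note that $\eps_0=2\|\bff(\bc^0)\|/\gamma$. The following choice of $B_0$ requires no knowledge of $\kappa$ or of the rank at a solution:
\begin{equation}\label{B0}
B_0:=\check J_0^{\,\dagger},\quad\text{where $\check J_0$ is $J_0$ with all singular values $\le a\sqrt{\eps_0}$ set to zero.}
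\end{equation}

In the setting \eqref{classical}, the space $\cN$ consists of the diagonal matrices. Then $g(z^k)$ and $J_k$ are the vector $J_k\bc^k+\bm b^k$ and the matrix $J_k$ of \cite{FSLL}, and $P-X(R)$, $Q-Y(R)$ are the correction matrices of that paper. Hence the choice $(q_1,q_2)=(1,1)$ gives the algorithm of \cite{FSLL}, except for the factor $I-H^p$ in \eqref{Bupdate}. This factor prevents the growth of $B_k$ in the rank deficient case. The choice $(q_1,q_2)=(1,2)$ needs one more evaluation of $A(\cdot)$ and has $p=4$.

In the same setting and for dense $A_j$, forming $J_k$ from its definition takes about $2mn^3$ operations, while the rest of an outer iteration takes $O(pm^3)$. For fixed $p$ and $m=O(n)$, the leading cost per iteration is therefore the same as in \cite{FSLL}.

\section{Convergence Analysis}\label{sec3}
We use the following notion from \cite[Chapter 9]{OR}.

\begin{definition}
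A sequence $\bm x^k\to\bm x^*$ has root-convergence rate at least $p>1$ if $\|\bm x^k-\bm x^*\|^{1/t^k}\to0$ for each $t\in(1,p)$.
\end{definition}

In particular, a bound $\|\bm x^k-\bm x^*\|\le C(1/2)^{p^k}$ implies rate at least $p$. The first lemma is classical; see \cite{Mirsky}.

\begin{lemma}\label{mirsky}
If two matrices $M$, $M'$ of the same size have ordered singular values $\sigma_i$, $\sigma_i'$, then $\max_i|\sigma_i-\sigma_i'|\le\|M-M'\|$ and $\sum_i(\sigma_i-\sigma_i')^2\le\|M-M'\|_F^2$.
\end{lemma}

Bounds like the first one below are standard in perturbation theory; compare \cite[Lemma 3.2]{FSLL}. We give a proof because we need absolute constants.

\begin{lemma}\label{frames}
Let $Z\in\R^{m\times n}$ have singular values $\bs^*$, and put $\Delta:=Z-\Sigma$. There are orthogonal $\tU$, $\tV$ with $Z=\tU\Sigma\tV^T$ and
\[
\|\tU-I\|_F+\|\tV-I\|_F\le 8\|\Delta\|_F/\gamma .
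\]
Moreover, $\|\Pi\Delta\|_F\le4\|\Delta\|_F^2/\gamma$.
\end{lemma}

\begin{proof}
Take an SVD $Z=\tU\Sigma\tV^T$, and partition $\tU$ and $\tV$ into blocks according to the different values of $\sigma_i^*$. The two block columns belonging to a positive value may be multiplied on the right by a common orthogonal matrix. Those belonging to zero may be multiplied by independent ones. By the polar decomposition, we may thus assume that all diagonal blocks of $\tV$, and the diagonal block of $\tU$ belonging to zero, are symmetric positive semidefinite. Put
\[
\Delta_1:=\Delta\tV=\tU\Sigma-\Sigma\tV,\qquad \Delta_2:=\tU^T\Delta=\Sigma\tV^T-\tU^T\Sigma .
\]
For $1\le i,j\le m$, we have $[\Delta_1]_{ij}=\sigma_j^*\tU_{ij}-\sigma_i^*\tV_{ij}$ and $[\Delta_2]_{ji}=\sigma_j^*\tV_{ij}-\sigma_i^*\tU_{ij}$. Hence
\[
(\sigma_j^*\mp\sigma_i^*)(\tU_{ij}\pm\tV_{ij})=[\Delta_1]_{ij}\pm[\Delta_2]_{ji}.
\]
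With $\omega_{ij}:=(|[\Delta_1]_{ij}|+|[\Delta_2]_{ji}|)/\gamma$, it follows that
\[
\max\{|\tU_{ij}|,|\tV_{ij}|\}\le\omega_{ij}\ \text{ on }\cI_1,\qquad |\tU_{ij}-\tV_{ij}|\le\omega_{ij}/2\ \text{ on }\cI_2 .
\]
Also $\|\omega\|_F\le t:=2\|\Delta\|_F/\gamma$. So the off-diagonal blocks of $\tU$ have total Frobenius norm at most $t$, and so do those of $\tV$.

A positive semidefinite diagonal block $C$ of an orthogonal matrix has its eigenvalues in $[0,1]$. Thus $\|I-C\|_F^2\le\tr(I-C^2)$, and the right side is the sum of the squares of the other entries in the block column of $C$. Consequently, the diagonal blocks of $\tV-I$ have total norm at most $t$, and the diagonal block of $\tU-I$ belonging to zero has norm at most $t$. By the estimate on $\cI_2$, the other diagonal blocks of $\tU-I$ have total norm at most $3t/2$. Therefore
\[
\|\tU-I\|_F+\|\tV-I\|_F\le\big(\sqrt{17/4}+\sqrt2\big)t\le4t .
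\]
Finally, $\Delta_1+\Delta_2=(\tU-\tU^T)\Sigma-\Sigma(\tV-\tV^T)$ is annihilated by $\Pi$, by \eqref{tangent}. Hence $2\Pi\Delta=-\Pi\big(\Delta(\tV-I)+(\tU-I)^T\Delta\big)$, which gives the last assertion.
\end{proof}

The next lemma takes the place of nonsingularity. For smooth equations, the effect of an error bound on the Jacobian matrices at solutions is studied in \cite{BI}.

\begin{lemma}\label{pinv}
Assume \eqref{EB}. Let $\hat z=(\hat\bc,\widehat U,\widehat V)$ satisfy $\eps(\hat z)=0$ and $\hat\bc\in\ball(\bc^*,r_0)$, and put $\hJ:=J(\hat z)$. Then $\|\hJ^\dagger\|\le\kappa$. If $\hat\bc$ is isolated in $S$, then $\hJ$ is injective.
\end{lemma}

\begin{proof}
Fix $\bd\in\R^\ell$ and let $t\downarrow0$. By \eqref{split}, $\widehat U^T\cL(\bd)\widehat V=\hJ\bd+X\Sigma-\Sigma Y$ with skew-symmetric $X$ and $Y$. Hence
\[
\widehat U^TA(\hat\bc+t\bd)\widehat V=\exp(tX)\,\Sigma\,\exp(-tY)+t\hJ\bd+o(t).
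\]
The first matrix on the right has singular values $\bs^*$. So $\|\bff(\hat\bc+t\bd)\|\le t\|\hJ\bd\|_F+o(t)$ by Lemma \ref{mirsky}. Let $\hat\bc+t\be_t$ be a point of the closed set $S$ nearest to $\hat\bc+t\bd$. By \eqref{EB},
\[
\|\bd-\be_t\|\le\kappa\|\hJ\bd\|_F+o(1).
\]
In particular, $\be_t$ is bounded. Lemma \ref{frames}, applied to $Z=\widehat U^TA(\hat\bc+t\be_t)\widehat V$, gives $\|\hJ\be_t\|_F\le4ta^2\|\be_t\|^2/\gamma\to0$. A cluster point $\be$ of $\be_t$ thus satisfies
\[
\be\in\ker\hJ,\qquad \|\bd-\be\|\le\kappa\|\hJ\bd\|_F .
\]
For $\bd\perp\ker\hJ$, this yields $\|\bd\|\le\kappa\|\hJ\bd\|_F$, which is the first assertion. If $\hat\bc$ is isolated, then $\be_t=0$ for small $t$, and the same inequality holds for every $\bd$.
\end{proof}

When $\hJ$ is not surjective, $I-\hJ B$ is never small. Its restriction to the range of $\hJ$ can be small, however, and this is all that we need.

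\begin{lemma}\label{powers}
For all linear maps $\hJ:\R^\ell\to\cN$, $B:\cN\to\R^\ell$ and each integer $q\ge1$,
\[
\|(I-\hJ B)^q\hJ\|\le\|\hJ^\dagger\|^{q-1}\|\hJ-\hJ B\hJ\|^q .
\]
\end{lemma}

\begin{proof}
Put $M_q:=(I-\hJ B)^q\hJ=\hJ(I-B\hJ)^q$. The range of $M_q$ lies in that of $\hJ$, so $M_q=\hJ\hJ^\dagger M_q$. Hence $M_{q+1}=(I-\hJ B)M_q=M_1\hJ^\dagger M_q$, and the bound follows by induction.
\end{proof}

We now normalize the problem. Replace $A(\cdot)$ with $\gamma^{-1}A(\gamma\,\cdot/a)$ and $\bs^*$ with $\bs^*/\gamma$. Then $\bc^k$, $J_k$, $B_k$, $\kappa$ and $r_0$ become $a\bc^k/\gamma$, $J_k/a$, $aB_k$, $a\kappa$ and $ar_0/\gamma$, while $U_k$, $V_k$, $\eps_k$ and $\theta_k$ do not change. In the next three lemmas we therefore assume that
\begin{equation}\label{normal}
a=\gamma=1,\qquad\text{and \eqref{EB} holds with }\kappa\le K,
\end{equation}
where $K\ge1$ is fixed. From now on, \emph{$O(t)$ denotes a quantity of norm at most $Ct$, where $C$ depends only on $p$ and $K$}. The Frobenius norm is meant for matrices, except that the operator norm is meant for linear maps between the spaces $\R^\ell$ and $\cN$. Triples are estimated componentwise.

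If $\eps(z)\le1$, then $\|U\|,\|V\|\le2$. For two such triples $z$ and $z'$, it follows that
\begin{equation}\label{lip}
\|J(z)\|\le4,\qquad\|J(z)-J(z')\|\le2\big(\|U-U'\|_F+\|V-V'\|_F\big).
\end{equation}

\begin{lemma}\label{near}
Assume \eqref{normal}. Let $z=(\bc,U,V)$ satisfy $\bc\in\ball(\bc^*,r_0/2)$ and $\eps:=\eps(z)\le1/4$. Then there are a triple $\hat z$ as in Lemma \ref{pinv} and a vector $\be=O(\eps)$ such that $\hJ:=J(\hat z)$ satisfies
\[
\|\hJ^\dagger\|\le K,\qquad J(z)=\hJ+O(\eps),\qquad g(z)=\hJ\be+O(\eps^2).
\]
\end{lemma}

\begin{proof}
Write the polar decompositions $U=U_oT_1$ and $V=V_oT_2$, where $T_1=(I+2P)^{1/2}$ and $T_2=(I+2Q)^{1/2}$. The eigenvalues of $T_1$ and $T_2$ are at least $1/\sqrt2$, and $T_i^{\pm1}=I+O(\eps)$. Put $\Delta:=U_o^TA(\bc)V_o-\Sigma$, so that $W=T_1(\Sigma+\Delta)T_2$. Then
\[
T_1^{-1}R_1=(\Sigma+\Delta)T_2-T_1\Sigma,\qquad R_2T_2^{-1}=T_1(\Sigma+\Delta)-\Sigma T_2 .
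\]
The terms containing $\Sigma$ cancel in the sum:
\begin{equation}\label{sylv}
T_1\Delta+\Delta T_2=T_1^{-1}R_1+R_2T_2^{-1}.
\end{equation}
Taking the inner product with $\Delta$ gives $\sqrt2\|\Delta\|_F^2\le\sqrt2\,\eps\|\Delta\|_F$, that is, $\|\Delta\|_F\le\eps$. Then \eqref{sylv} also gives $R=\Delta+O(\eps^2)$, and Lemma \ref{mirsky} gives $\|\bff(\bc)\|\le\eps$.

Let $\hat\bc$ be a point of $S$ nearest to $\bc$, and put $\be:=\bc-\hat\bc$. We have $\|\be\|\le K\eps$ by \eqref{EB}, and $\|\hat\bc-\bc^*\|\le2\|\bc-\bc^*\|<r_0$. The matrix $Z:=U_o^TA(\hat\bc)V_o$ has singular values $\bs^*$, and
\[
Z-\Sigma=\Delta-U_o^T\cL(\be)V_o=O(\eps).
\]
Take $\tU$, $\tV$ from Lemma \ref{frames} and put $\hat z:=(\hat\bc,U_o\tU,V_o\tV)$. Then $\eps(\hat z)=0$, so $\|\hJ^\dagger\|\le K$ by Lemma \ref{pinv}. Both $z$ and $z_o:=(\bc,U_o,V_o)$ equal $\hat z+O(\eps)$. By \eqref{lip}, both $J(z)$ and $J(z_o)$ equal $\hJ+O(\eps)$. The last assertion of Lemma \ref{frames} now yields
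\[
g(z)=\Pi\Delta+O(\eps^2)=J(z_o)\be+\Pi(Z-\Sigma)+O(\eps^2)=\hJ\be+O(\eps^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{vectors}
Assume \eqref{normal}. Let $z=(\bc,U,V)$ satisfy $\eps:=\eps(z)\le1$, and let $z^+:=(\bc,U^+,V^+)$ be given by \eqref{update}. Then
\[
z^+-z=O(\eps),\qquad\eps(z^+)=O\big(\|g(z)\|_F+\eps^2\big).
\]
\end{lemma}

\begin{proof}
Write $g:=g(z)$, $E:=X(R)-P$ and $F:=Y(R)-Q$. By \eqref{split}, $E$ and $F$ are $O(\eps)$, which proves the first assertion. Since $U^TU=I-E-E^T$,
\[
(U^+)^TU^+=(I+E^T)(I-E-E^T)(I+E)=I+O(\eps^2).
\]
In the same way, $(V^+)^TV^+=I+O(\eps^2)$.

By definition, $R_1=R-P\Sigma+\Sigma Q$ and $R_2=R+P\Sigma-\Sigma Q$. Substituting \eqref{split} with $Z=R$, we obtain
\[
\Sigma F-E\Sigma=g-R_1,\qquad E^T\Sigma-\Sigma F^T=g-R_2 .
\]
We also have $W=R_1+U^TU\Sigma=R_2+\Sigma V^TV$. The residuals of $z^+$ are therefore
\begin{align*}
R_1^+&=(I+E^T)\big[W(I+F)-U^TU(I+E)\Sigma\big]\\
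&=(I+E^T)\big[R_1(I+F)+(I+2P)(g-R_1)\big]
=(I+E^T)\big[g+R_1F+2P(g-R_1)\big],\\[1mm]
R_2^+&=\big[(I+E^T)W-\Sigma(I+F^T)V^TV\big](I+F)\\
&=\big[(I+E^T)R_2+(g-R_2)(I+2Q)\big](I+F)
=\big[g+E^TR_2+2(g-R_2)Q\big](I+F).
\end{align*}
The final expressions do not contain $\Sigma$, and both are $O(\|g\|_F+\eps^2)$.
\end{proof}

We can now estimate a whole outer iteration of Algorithm \ref{alg}.

\begin{lemma}\label{outer}
Assume \eqref{normal}. There are $\bar\theta\in(0,1/4]$ and $C_1\ge1$, depending only on $p$ and $K$, such that the conditions
\begin{equation}\label{hyp}
\theta_k\le\bar\theta,\qquad\|B_k\|\le3K,\qquad\|\bc^k-\bc^*\|+C_1\eps_k<r_0/2
\end{equation}
imply
\begin{gather}
\|\bc^{k+1}-\bc^k\|+\|U_{k+1}-U_k\|_F+\|V_{k+1}-V_k\|_F\le C_1\eps_k,\qquad\|B_{k+1}-B_k\|\le C_1\theta_k,\label{steps}\\
\eps_{k+1}\le C_1\theta_k^{p-1}\eps_k,\qquad\theta_{k+1}\le C_1\theta_k^{p}.\label{rates}
\end{gather}
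\end{lemma}

\begin{proof}
Write $\eps:=\eps_k$, $\theta:=\theta_k$ and $B:=B_k$. The number of implied constants below is bounded in terms of $p$, and none of them depends on $\bar\theta$ or $C_1$. We may thus take $\bar\theta$ small and $C_1$ large in terms of these constants. Since $B$ and $J_k$ are $O(1)$,
\begin{equation}\label{pert}
J'=J_k+O(\theta)\quad\Longrightarrow\quad J'-J'BJ'=O(\theta)\ \text{ and }\ B-BJ'B=O(\theta).
\end{equation}

We first treat step 2(a). Let $z_0:=z^k$, and let $z_j$ be the triple after the $j$th pass. We claim that
\begin{equation}\label{claim}
z_j-z_0=O(\eps),\qquad\eps(z_j)=O(\theta^{p_j-1}\eps),\qquad0\le j\le s .
\end{equation}
This is trivial for $j=0$. Suppose that it holds for $j-1$, and write $q:=q_j$, $\eta:=\eps(z_{j-1})$ and $J:=J(z_{j-1})$. Since $\eps\le\theta\le1$ and $q\le p_{j-1}$,
\begin{equation}\label{eta}
\eta=O(\eps),\qquad\eta=O(\theta^{q}).
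\end{equation}
By \eqref{hyp} and the choice of $\bar\theta$ and $C_1$, Lemma \ref{near} applies to $z_{j-1}$. It provides $\hJ=J+O(\eta)$ and $\be=O(\eta)$ with $g(z_{j-1})=\hJ\be+O(\eta^2)$. By \eqref{lip} and \eqref{claim}, $\hJ=J_k+O(\theta)$. Hence \eqref{pert} and Lemma \ref{powers} give
\[
(I-\hJ B)^q\hJ=O(\theta^q).
\]
By \eqref{affine}, each correction of $\bc$ multiplies $g$ by $I-JB$. So each of the $q$ corrections is $O(\eta)$. Let $z'$ be the triple after these corrections. Then $z'-z_{j-1}=O(\eta)$ and $\eps(z')=O(\eta)$, because $P$ and $Q$ are unchanged and $R_1$ and $R_2$ change by $O(\eta)$. Moreover, by \eqref{eta},
\[
g(z')=(I-JB)^qg(z_{j-1})=(I-\hJ B)^q\hJ\be+O(\eta^2)=O(\theta^q\eta).
\]
Lemma \ref{vectors} applies to $z'$ and yields $z_j-z'=O(\eta)$ and
\[
\eps(z_j)=O(\theta^q\eta+\eta^2)=O(\theta^q\eta)=O(\theta^{p_j-1}\eps).
\]
This proves \eqref{claim}. The case $j=s$ gives the first inequalities in \eqref{steps} and \eqref{rates}.

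We turn to step 2(c). Now let $J:=J_{k+1}$, and take $\hJ$ from Lemma \ref{near} applied to $z^{k+1}$. Then $J=\hJ+O(\theta^p)$, and both $J$ and $\hJ$ equal $J_k+O(\theta)$. By \eqref{pert} and Lemma \ref{powers},
\begin{equation}\label{JH}
JH^p=(I-JB)^pJ=(I-\hJ B)^p\hJ+O(\theta^p)=O(\theta^p).
\end{equation}
Put $\tB:=(I+H+\dots+H^{p-1})B=O(1)$. Since $BJ=I-H$, we have $\tB J=I-H^p$. Thus $B_{k+1}=\tB J\tB$ and $B_{k+1}J=(I-H^p)^2$. It follows from \eqref{JH} that
\begin{align*}
J-JB_{k+1}J&=JH^p(2I-H^p)=O(\theta^p),\\
B_{k+1}-B_{k+1}JB_{k+1}&=\tB\,(J-JB_{k+1}J)\,\tB=O(\theta^p).
\end{align*}
Together with $\eps_{k+1}=O(\theta^p)$, this proves the second inequality in \eqref{rates}.

Finally, the polynomial in $H$ in \eqref{Bupdate} has constant term $1$. So $B_{k+1}-B=\varphi(H)HB$ for a polynomial $\varphi$ depending only on $p$. As $HB=B-BJB=O(\theta)$ by \eqref{pert}, the second inequality in \eqref{steps} follows.
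\end{proof}

The main theorem is stated without the normalization \eqref{normal}.

\begin{theorem}\label{main}
For each integer $p\ge2$ and each $K\ge1$, there are constants $\tau,\mu\in(0,1)$ and $L\ge1$, depending only on $p$ and $K$, with the following property. Let $\bc^*$ be a solution of the ISVP \eqref{isvp} at which \eqref{EB} holds with $a\kappa\le K$, and put
\[
r:=\tau\min\{r_0,\gamma/a\}.
\]
Run Algorithm \ref{alg} with parameters satisfying \eqref{qs}, with $\bc^0\in\ball(\bc^*,r)$, and with any $B_0$ such that
\begin{equation}\label{init}
a\|B_0\|\le2K,\qquad\delta(J_0,B_0)\le\mu .
\end{equation}
Then the following assertions hold.
\begin{itemize}
\item[\rm(i)] The sequence $\{\bc^k\}$ converges to a solution $\bc^\infty\in\ball(\bc^*,r_0)$ with root-convergence rate at least $p$. More precisely, for all $k\ge0$,
\begin{equation}\label{final}
\|\bc^k-\bc^\infty\|\le\frac La\,\|\bff(\bc^0)\|\Big(\frac12\Big)^{p^k}\le Lr\Big(\frac12\Big)^{p^k}.
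\end{equation}
\item[\rm(ii)] The sequences $\{U_k\}$ and $\{V_k\}$ converge to orthogonal matrices with $U_\infty^TA(\bc^\infty)V_\infty=\Sigma$, and $\theta_{k+1}\le L\theta_k^p$ for all $k\ge0$.
\end{itemize}
Moreover, for every $\bc^0\in\ball(\bc^*,r)$, the choice \eqref{B0} satisfies \eqref{init}.
\end{theorem}

\begin{proof}
The statement is invariant under the normalization, so we may assume \eqref{normal}. Take $\bar\theta$ and $C_1$ from Lemma \ref{outer}. Let $C_2\ge1$ be the constant in the estimate $J(z)=\hJ+O(\eps)$ of Lemma \ref{near}. Set
\[
\mu:=\min\Big\{\frac{\bar\theta}3,\frac1{10C_1}\Big\},\qquad
\tau:=\min\Big\{\frac{\mu}{2C_2},\frac1{2C_2^2},\frac1{18K^2}\Big\},\qquad L:=8C_1 .
\]
By Lemma \ref{mirsky}, $\eps_0=2\|\bff(\bc^0)\|\le2\|\bc^0-\bc^*\|<2\tau$. Hence $\theta_0\le3\mu\le\bar\theta$ and $C_1\theta_0\le1/2$. Put $t_k:=2^{1-p^k}$. Then $t_0=1$ and $t_{k+1}=t_k(t_k/2)^{p-1}\le t_k/2$, so $\sum_{i\ge k}t_i\le2t_k$.

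We show by induction that \eqref{hyp} holds for every $k$, together with
\begin{equation}\label{ind}
\eps_k\le\eps_0t_k,\qquad\theta_k\le\theta_0t_k .
\end{equation}
Suppose that \eqref{ind} holds for all indices up to $k$ and that \eqref{hyp} holds for all indices below $k$. This is true for $k=0$. Then $\theta_k\le\bar\theta$, and summing \eqref{steps} gives
\begin{gather*}
\|B_k\|\le2K+2C_1\theta_0\le3K,\\
\|\bc^k-\bc^*\|+C_1\eps_k\le\|\bc^0-\bc^*\|+2C_1\eps_0\le5C_1\|\bc^0-\bc^*\|<r_0/2 .
\end{gather*}
Thus \eqref{hyp} holds for $k$. Furthermore,
\[
C_1\theta_k^{p-1}\le(C_1\theta_0t_k)^{p-1}\le(t_k/2)^{p-1}=t_{k+1}/t_k .
\]
So \eqref{rates} gives \eqref{ind} for $k+1$, and the induction is complete.

By \eqref{steps} and \eqref{ind}, $\{z^k\}$ is a Cauchy sequence. Its limit $z^\infty=(\bc^\infty,U_\infty,V_\infty)$ satisfies $\eps(z^\infty)=0$ by continuity, and $\bc^\infty\in\ball(\bc^*,r_0)$ by \eqref{hyp}. With \eqref{rates}, this proves (ii). Also,
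\[
\|\bc^k-\bc^\infty\|\le2C_1\eps_0t_k=L\|\bff(\bc^0)\|\,2^{-p^k},
\]
which proves (i).

It remains to consider \eqref{B0}. Lemma \ref{near} applies to $z^0$ and gives $\|J_0-\hJ\|\le C_2\eps_0$ with $\|\hJ^\dagger\|\le K$. The choice of $\tau$ ensures that $C_2\eps_0\le\sqrt{\eps_0}<1/(3K)$. By Lemma \ref{mirsky}, each singular value of $J_0$ is thus either at most $C_2\eps_0$ or at least $2/(3K)$, and \eqref{B0} discards exactly those of the first kind. Therefore $\|B_0\|\le3K/2$, $B_0J_0B_0=B_0$ and $\|J_0-J_0B_0J_0\|\le C_2\eps_0\le\mu$. This proves \eqref{init}.
\end{proof}

For $k=0$, inequality \eqref{final} is itself an error bound on $\ball(\bc^*,r)$. Hence a conclusion of this form cannot hold under any assumption weaker than the existence of a local error bound.

\section{The Error Bound Assumption and Examples}\label{sec4}
We first show that \eqref{EB} follows from nonsingularity, whatever the multiplicities.

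\begin{proposition}\label{inj}
Let $z^*=(\bc^*,U^*,V^*)$ satisfy $\eps(z^*)=0$, and suppose that $\|\bd\|\le\beta\|J(z^*)\bd\|_F$ for some $\beta>0$ and all $\bd\in\R^\ell$. Then \eqref{EB} holds with $\kappa=2\beta$ and $r_0=\gamma/(32\beta a^2)$, and $\bc^*$ is the only solution in $\ball(\bc^*,r_0)$. In particular, this applies if $\ell=n$ and the matrix \eqref{jac} formed from $U^*$ and $V^*$ has an inverse of norm at most $\beta$.
\end{proposition}

\begin{proof}
Let $\be:=\bc-\bc^*$ with $\|\be\|<r_0$, and put $W:=(U^*)^TA(\bc)V^*$. Replacing the singular values in an SVD of $W$ with $\bs^*$ gives a matrix $Z$ with $\|W-Z\|_F=\|\bff(\bc)\|\le a\|\be\|$. Thus $\|Z-\Sigma\|_F\le2a\|\be\|$. By Lemma \ref{frames},
\[
\frac{\|\be\|}\beta\le\|\Pi(W-\Sigma)\|_F\le\|\bff(\bc)\|+\frac{16a^2\|\be\|^2}\gamma\le\|\bff(\bc)\|+\frac{\|\be\|}{2\beta}.
\]
Hence $\|\bc-\bc^*\|\le2\beta\|\bff(\bc)\|$. For the last assertion, note that the diagonal of $J(z^*)\bd$ is the product of \eqref{jac} and $\bd$.
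\end{proof}

\begin{remark}
Theorem \ref{main} also enlarges the radius for the original algorithm of \cite{FSLL}. Assume \eqref{classical}, let $\beta:=\|\bff'(\bc^*)^{-1}\|<\infty$ and $K:=2a\beta$, and normalize as in \eqref{normal}. By Proposition \ref{inj} and Lemma \ref{pinv}, $\bc^\infty=\bc^*$ and every $\hJ$ in Section \ref{sec3} is invertible. The last part of the proof of Theorem \ref{main} gives $\|J_0^{-1}\|\le3K/2$. So \eqref{init} follows from $\|I-B_0J_0\|\le\mu/(1+2K)$, which is the type of condition used in \cite{FSLL}.

Moreover, the factor $I-H^p$ in \eqref{Bupdate} can then be omitted. Indeed, in the proof of Lemma \ref{outer} we have $H=\hJ^{-1}(JH+O(\theta))=O(\theta)$ by \eqref{pert}. Thus $J-J\tB J=JH^p$ and $\tB-\tB J\tB=H^p\tB$ are $O(\theta^p)$, and $\tB-B=O(\theta)$. Taking $(q_1,q_2)=(1,1)$, we recover the theorem of \cite{FSLL} with a radius equal to $\gamma/a$ times a constant that depends only on $a\beta$.
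\end{remark}

The next result needs no assumption on the matrices $A_j$. We use three standard facts from semialgebraic geometry \cite[Chapter 2]{BCR}. Images and preimages of semialgebraic sets under semialgebraic maps are semialgebraic, and semialgebraic bijections preserve dimension. A semialgebraic set has dimension at least $\rho\ge1$ if and only if its projection onto some $\rho$ coordinates has interior points. A semialgebraic set with no interior points has Lebesgue measure zero.

\begin{theorem}\label{generic}
Let $A_0,\dots,A_\ell\in\R^{m\times n}$ be arbitrary, and let $\Lambda:=\bs(\R^\ell)$ be the set of attainable spectra. There is a semialgebraic set $\Lambda_0\subset\Lambda$ such that $\dim\Lambda_0<\dim\Lambda$, the set $\bs^{-1}(\Lambda_0)$ has Lebesgue measure zero in $\R^\ell$, and the following holds. For each $\bs^*\in\Lambda\setminus\Lambda_0$, a local error bound \eqref{EB} holds at every solution of the ISVP \eqref{isvp}. Consequently, Theorem \ref{main} applies at every such solution.
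\end{theorem}

\begin{proof}
Define the polynomial maps
\[
\psi(\bc):=\Big(\tr\big(A(\bc)^TA(\bc)\big)^i\Big)_{i=1}^n,\qquad w(\bm x):=\Big(\sum_{j=1}^nx_j^{2i}\Big)_{i=1}^n .
\]
Then $\psi=w\circ\bs$. By Newton's identities, $w$ is injective on $\{x_1\ge\dots\ge x_n\ge0\}$. So $\bs$ is semialgebraic and has the same fibers as $\psi$. Let $\rho$ be the largest rank of $\psi'(\bc)$ over $\R^\ell$. If $\rho=0$, then $\bs$ is constant and we take $\Lambda_0=\emptyset$, with the convention $\dim\emptyset=-1$. Assume $\rho\ge1$, and put
\[
\Gamma:=\{\bc:\operatorname{rank}\psi'(\bc)<\rho\},\qquad\Lambda_0:=\bs(\Gamma).
\]
The set $\Gamma$ is a proper algebraic subset of $\R^\ell$, so it is nowhere dense.

For each projection $\pi$ onto $\rho$ coordinates, all points of $\Gamma$ are critical for $\pi\circ\psi$. By Sard's theorem, $\pi(\psi(\Gamma))$ has no interior points. Hence $\dim\Lambda_0=\dim\psi(\Gamma)<\rho$. On the other hand, every open ball $\Omega$ contains a point at which some $\pi\circ\psi$ is a submersion. Hence $\dim\bs(\Omega)=\dim\psi(\Omega)\ge\rho$. It follows that $\dim\Lambda\ge\rho$ and that $\bs^{-1}(\Lambda_0)$ contains no ball. The latter set thus has measure zero.

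Now let $\bs^*\in\Lambda\setminus\Lambda_0$ and $\bc^*\in S$. Then $\bc^*\notin\Gamma$, so $\psi'$ has constant rank $\rho$ near $\bc^*$. By the constant rank theorem, $\psi$ is a coordinate projection in suitable smooth local coordinates. These coordinate changes are locally bi-Lipschitz, and $w$ is locally Lipschitz. Since $S=\psi^{-1}(\psi(\bc^*))$, there are $\kappa_1$ and $\kappa$ such that, for $\bc$ near $\bc^*$,
\[
\dist(\bc,S)\le\kappa_1\|\psi(\bc)-\psi(\bc^*)\|=\kappa_1\|w(\bs(\bc))-w(\bs^*)\|\le\kappa\|\bff(\bc)\|.\qedhere
\]
\end{proof}

Thus, if $\bc^*$ is drawn from a distribution with a density and $\bs^*:=\bs(\bc^*)$, then Theorem \ref{main} applies with probability one, whatever the matrices $A_j$. The first example shows that this is false for theorems that assume nonsingularity.

\begin{example}
Let $\ell=m=n\ge2$, and let $A_0,\dots,A_n$ be arbitrary skew-symmetric matrices. The positive singular values of $A(\bc)$ have even multiplicity, and zero is a singular value when $n$ is odd. So $\rho\le\dim\Lambda\le n/2$ in the preceding proof. For almost every $\bc^*$, with $\bs^*:=\bs(\bc^*)$, the set $S$ is therefore a manifold of dimension $n-\rho\ge n/2$ near $\bc^*$. By Proposition \ref{inj}, the matrix \eqref{jac} is singular for every SVD of $A(\bc^*)$. Nevertheless, by Theorems \ref{generic} and \ref{main}, Algorithm \ref{alg} with the choice \eqref{B0} converges from all points near almost every $\bc^*$, with root-convergence rate at least $p$.
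\end{example}

The second example shows that the radius in Theorem \ref{main} has the best possible order in $\gamma$.

\begin{example}\label{exradius}
Let $\ell=1$, $0<\gamma\le1/2$, and
\[
A(c):=\begin{pmatrix}1+c&\gamma/4\\ \gamma/4&1-c\end{pmatrix},\qquad\bs^*:=(1+\gamma/2,\;1-\gamma/2)^T .
\]
The gap is $\gamma$, and we may take $a=\sqrt2$. With $h:=(c^2+\gamma^2/16)^{1/2}$, the singular values are $1+h$ and $|1-h|$, so $S=\{\pm\sqrt3\gamma/4\}$. Since $h+\gamma/2\le|c|+3\gamma/4$,
\[
\dist(c,S)=\frac{|h-\gamma/2|\,(h+\gamma/2)}{|c|+\sqrt3\gamma/4}\le\sqrt3\,\|\bff(c)\|\qquad\text{for all }c\in\R .
\]
Hence \eqref{EB} holds with $r_0=\infty$ and $a\kappa=\sqrt6$, independently of $\gamma$. At $c^0=0$, the singular vectors are $\bm u_i=\bm v_i=(1,\pm1)^T/\sqrt2$ up to a common sign, and so $J_0=0$. Rule \eqref{B0} gives $B_0=0$, which satisfies \eqref{init}. Then $B_k=0$ and $c^k=0\notin S$ for all $k$. Therefore, for $K\ge\sqrt6$, Theorem \ref{main} is false with any radius larger than $\sqrt3\gamma/4$.
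\end{example}

\begin{thebibliography}{99}
\bibitem{Ai} K. Aishima, A quadratically convergent algorithm based on matrix equations for inverse eigenvalue problems, Linear Algebra Appl. 542 (2018).
\bibitem{BI} R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{Chu} M. T. Chu, Numerical methods for inverse singular value problems, SIAM J. Numer. Anal. 29 (1992), 885--903.
\bibitem{FSLL} J. Fan, W. Shen, Y. Luo and E. Lou, A Cayley-free two-step algorithm for inverse singular value problems, arXiv:2602.00517 (2026).
\bibitem{Fan} J. Y. Fan, A Shamanskii-like Levenberg--Marquardt method for nonlinear equations, Comput. Optim. Appl. 56 (2013).
\bibitem{FNO} S. Friedland, J. Nocedal and M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal. 24 (1987), 634--667.
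\bibitem{Ma22} W. Ma, Two-step Ulm--Chebyshev-like method for inverse singular value problems, Numer. Linear Algebra Appl. 29 (2022).
\bibitem{Ma26} W. Ma, An improved two-step method for inverse singular value problems, Appl. Math. 71 (2026), 59--88.
\bibitem{MZD} W. Ma, Y. Zhu and Y. Dang, Two-step Ulm--Chebyshev-like method for inverse singular value problems with multiple singular values, Appl. Math. 70 (2025), 65--95.
\bibitem{Mirsky} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. 11 (1960), 50--59.
\bibitem{NC} M. Z. Nashed and X. Chen, Convergence of Newton-like methods for singular operator equations using outer inverses, Numer. Math. 66 (1993).
\bibitem{OA} T. Ogita and K. Aishima, Iterative refinement for singular value decomposition based on matrix multiplication, J. Comput. Appl. Math. 369 (2020).
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
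\bibitem{PS} V. Pan and R. Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, SIAM J. Sci. Stat. Comput. 12 (1991).
\bibitem{SLJY} W. Shen, C. Li, X. Jin and J.-C. Yao, Newton-type methods for inverse singular value problems with multiple singular values, Appl. Numer. Math. 109 (2016).
\bibitem{VBJ} S.-W. Vong, Z.-J. Bai and X.-Q. Jin, An Ulm-like method for inverse singular value problems, SIAM J. Matrix Anal. Appl. 32 (2011).
\bibitem{YF} N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method, Computing Suppl. 15 (2001).
\bibitem{YWSL} C. K. W. Yu, J. Wang, W. Shen and C. Li, A global algorithm for inverse singular value problems, arXiv:2612.21449 (2026).
\bibitem{ZC} D. Zheng and S. Chen, A regularized Newton-type method for manifold--affine intersection problems under intrinsic transversality, arXiv:2606.31738 (2026).
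\end{thebibliography}

\end{document}
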